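# The Price of Not Communicating in Distributed Time-Varying Optimization with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a team can track the solution of a time-varying convex problem with private inequality constraints when the agents exchange no messages and sense relative positions with errors of size $\delta$. We consider all time-invariant, finite-dimensional, globally convergent controllers, continuous or not. The best error that can be guaranteed on every connected graph is of order $\delta^{1/3}$. This order is optimal on a given graph exactly when the graph has a cut vertex and no node adjacent to all others. The order $\delta^{1/2}$ is attainable exactly when such a node exists. On the remaining graphs a new controller attains $\delta^{2/5}$, although no translation-invariant controller beats $\delta^{1/3}$. If a single constraint is a sum of private functions, the error cannot be made small even with perfect sensors.

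## I. INTRODUCTION

In distributed optimization, agents minimize a sum of private costs through local interaction [4]. When the agents are robots and their costs and constraints move, the optimizer is a trajectory and the algorithm is a feedback law. Dynamic average consensus [5] is the simplest case.

Rahili and Ren [3] gave sliding-mode laws for unconstrained problems of this kind. Sun and Ren [1] treated private nonlinear inequality constraints with a logarithmic barrier and a Hessian-dependent gain (see also [2]). Their law uses only an agent's own information and the relative positions of its neighbors, and they suggest that sensing might therefore replace communication. Their analysis needs the measurements at the two ends of an edge to cancel exactly. Separate sensors do not do this, and an arbitrarily small mismatch can cause an error as large as the coupling gain (Section IV). This raises the question of what any controller can achieve by sensing alone.

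Earlier negative results concern particular structures. Inconsistent measurements make gradient-controlled formations drift [6], [7]. Linear relative feedback restricts integral action in large networks [8], and single-state algorithms of a standard linear form cannot optimize exactly [9]. The closest ideas come from economics, where Mount and Reiter [10] and Jordan [11] showed that prices form a message space of minimal dimension, and essentially the only one. Finite approximations are studied in [12]. We borrow their device of splicing two equilibria. To our knowledge, none of these works gives the accuracy attainable with imperfect sensing and private constraints, or its dependence on the graph.

This paper establishes the following orders for the optimal tracking error. A *hub* is a node adjacent to all others, and $d$ is the minimum degree.

| Graph | Translation-invariant controllers | All controllers |
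|---|---|---|
| has a hub | $\delta^{1/2}$ | $\delta^{1/2}$ |
| no hub, has a cut vertex | $\delta^{1/3}$ | $\delta^{1/3}$ |
| no hub, no cut vertex | $\delta^{1/3}$ | between $\delta^{(d+1)/(2d+3)}$ and $\delta^{2/5}$ |

The upper bounds use continuous memoryless laws. The lower bounds allow Hessians, sliding modes, arbitrary gains and any finite number of internal states. They rest on a degree argument showing that a configuration which solves an unconstrained problem must also be an equilibrium for a whole family of constrained ones. The same argument shows that a constraint shared through a sum cannot be handled at all.

## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $|\cdot|$, the unit vectors of $\mathbb R^m$ are $\mathbf e_l$, and $z^l$ is the $l$th coordinate of $z$. For a stack $x=(x_1,\dots,x_n)$, let $\|x\|=\max_i|x_i|$ and $\bar x=\frac1n\sum_i x_i$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ hide positive constants depending only on the graph, on $m$, and on the constant $B$ introduced below.

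### B. Graph Theory

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$ with neighbor sets $\mathcal N_i$. A *cut vertex* is a node whose removal disconnects $\mathcal G$. The *view* of agent $i$ is $x_{[i]}=(x_j)_{j\in\mathcal N_i\cup\{i\}}$.

Suppose that $\mathcal G$ is connected, has no cut vertex, and contains the edge $\{1,2\}$. Then it has an *st-numbering* [13]: distinct numbers $\sigma_i\in[0,1]$, with $\sigma_1=0$ and $\sigma_2=1$, such that every other node has both a lower and a higher neighbor.

### C. Nonsmooth Analysis

A *Filippov map* is an upper semicontinuous set-valued map with nonempty compact convex values. Let $U\subset\mathbb R^N$ be bounded and open, and let $F:\overline U\rightrightarrows\mathbb R^N$ be a Filippov map without zeros on $\partial U$. Its degree $\deg(F,U)$ is the Brouwer degree of any smooth map whose graph lies sufficiently close to that of $F$ [14].

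A nonzero degree implies a zero. The degree is additive over disjoint open sets containing all zeros, multiplicative over Cartesian products, and invariant under Filippov homotopies without boundary zeros. We also use Sard's theorem, and the fact that the regular fibers of a proper smooth map between $m$-manifolds have constant parity when the target is connected.

The next lemma is classical for differential equations [15].

**Lemma 1.** *Let $F:\mathbb R^N\rightrightarrows\mathbb R^N$ be a Filippov map. Suppose that every maximal solution of $\dot z\in F(z)$ exists on $[0,\infty)$ and satisfies $\limsup|z(t)|<R$. Then $\deg(F,\{|z|<R\})=(-1)^N$.*

*Proof:* See Appendix A.

## III. MAIN RESULTS

Consider agents $\dot x_i=u_i$ in $\mathbb R^m$ that must track

$$y^*(t)=\arg\min_y\sum_{i=1}^n f_i(y,t)\quad\text{s.t.}\quad g_i(y,t)\le 0,\ \ i\in\mathcal V. \tag{1}$$

Let $X_i(t)=\{z:g_i(z,t)\le0\}$. Write $\Pi_i(z,t)$ for the projection of $z$ onto this set and $\operatorname{dist}_i(z,t)$ for its distance from the set. Fix $B\ge10$.

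**Assumption 1.** The graph is fixed, undirected and connected, and $n,m\ge2$.

**Assumption 2.** Each $f_i(\cdot,t)$ is $1/B$-strongly convex with $B$-Lipschitz gradient. Moreover, $|\nabla f_i(0,t)|\le B$ and $|\nabla f_i(z,t)-\nabla f_i(z,t')|\le B(1+|z|)|t-t'|$.

**Assumption 3.** The components of $g_i(\cdot,t)$ are convex, and $|\operatorname{dist}_i(z,t)-\operatorname{dist}_i(z,t')|\le B(1+|z|)|t-t'|$.

**Assumption 4.** For each $t$, the set $\bigcap_iX_i(t)$ contains a ball of radius $1/B$ whose center has norm at most $B$.

A problem satisfying Assumptions 2–4 is called *admissible*.

Agent $i$ knows $x_i$ exactly. It also knows its current local problem $P_i(t)$, consisting of $f_i(\cdot,t)$, $g_i(\cdot,t)$ and any of their time derivatives that exist. About the other agents it knows only $p_i=(p_{ij})_{j\in\mathcal N_i}$, where

$$p_{ij}=x_j-x_i+\eta_{ij}(t),\qquad|\eta_{ij}(t)|\le\delta. \tag{2}$$

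The errors are arbitrary measurable functions. For $a\neq0$ or $b>0$, let $P(r,a,b)$ denote the static local problem with cost $\frac12|z-r|^2$ and constraint function $a^Tz-b$.

**Definition 1.** A *communication-free controller* is a system

$$(\dot x_i,\dot w_i)\in F_i\big(x_i,w_i,p_i,P_i(t)\big),\qquad w_i\in\mathbb R^{k_i},\ k_i\ge0, \tag{3}$$

such that $F_i(x_i,w_i,p_i,P(r,a,b))$ is a Filippov map of $(x_i,w_i,p_i,r,a,b)$. It is *translation invariant* if $F_i$ is unchanged when $x_i$ and $P_i$ are translated by the same vector.

**Definition 2.** The controller has *accuracy* $\epsilon$ if there is a constant $W$ with the following property. For every admissible problem, error signal and initial state, every maximal solution exists on $[0,\infty)$ and satisfies

$$\limsup_{t\to\infty}|x_i-y^*|\le\epsilon,\qquad\limsup_{t\to\infty}|w_i|<W,\qquad i\in\mathcal V.$$

Let $E(\delta)$ be the infimum of the accuracies of all controllers, and $E_{\rm ti}(\delta)$ the infimum over translation-invariant ones.

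**Remark 1.** The maps $F_i$ may depend on $\mathcal G$, $B$ and $\delta$. A discontinuous law enters through its convexification, taken agent by agent because each agent has its own sensors. The definitions exclude clocks, discrete states and prescribed initialization, with which robots can run digital protocols through their movements [19]. In particular, the scheduled barrier of [1] lies outside this class. That law is examined directly in Section IV.

### A. Distributed Algorithm Design

Set $M=4nB^6$, $L=8B^2(M+1)$ and $\omega=\delta^{-2}$. These gains are not optimized. All three controllers use the bounded continuous field

$$\phi_i(z,t)=\frac{\nabla f_i(z,t)}{\max\{1,|\nabla f_i(z,t)|/L\}}+M\,\frac{z-\Pi_i(z,t)}{\max\{\delta,\operatorname{dist}_i(z,t)\}}. \tag{4}$$

**Controller 1 (any graph).** This is a penalized form of the distributed gradient method [4]:

$$u_i=\omega\Big[-\phi_i(x_i,t)+\kappa\sum_{j\in\mathcal N_i}p_{ij}\Big],\qquad\kappa=\delta^{-2/3}. \tag{5}$$

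**Controller 2 (node 1 is a hub).** Take $\kappa=\delta^{-1/2}$. The hub applies (5) with this gain. Every other agent evaluates its field at the measured position of the hub:

$$u_j=\frac{\omega}{\delta}\big[-\phi_j(x_j+p_{j1},t)+\kappa p_{j1}\big]. \tag{6}$$

**Controller 3 (no cut vertex, $n\ge3$).** This design has three ingredients.

*The coupling.* Take an st-numbering $\sigma$. Each edge other than $\{1,2\}$ lies on a path from 1 to 2 along which $\sigma$ increases. Choose one such path for each of these edges and send a unit flow along it. Let $a_{ij}>0$ be the total flow on $\{i,j\}$ divided by $|\sigma_i-\sigma_j|$, and let $a_{12}$ be minus the number of paths.

By conservation of flow, the Laplacian $S$ with these weights satisfies $S\mathbf 1=S\sigma=0$. Its principal submatrix on $\{3,\dots,n\}$ is a grounded Laplacian with positive weights, so it is positive definite. Matrices of this kind are used in affine formation control [17].

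*The curve.* Fix a smooth nondecreasing function $\varphi$ on $[0,1]$ that goes from $-\pi/2$ to $\pi/2$, is constant near the endpoints, and satisfies $\varphi(1-s)=-\varphi(s)$. Let $\Lambda=\delta^{-1/5}$. Set $\varphi=\pi/2$ on $[1,1+\Lambda]$ and extend it by $\varphi(s+1+\Lambda)=-\varphi(s)$. With $\mathbf u(\theta)=(\cos\theta,\sin\theta)$, define

$$\gamma(s)=\int_0^s\mathbf u\big(\tfrac\pi4+\varphi(s')\big)ds',\qquad\nu(s)=\mathbf u\big(-\tfrac\pi4+\tfrac13\varphi(s)\big).$$

The curve $\gamma$ consists of equally spaced strands parallel to $(1,-1)$, joined by U-turns. It advances slowly along the diagonal:

$$|\gamma(s)-\lambda s(1,1)|\le C\Lambda,\qquad\lambda=\frac{\int_0^1\cos\varphi}{\sqrt2\,(1+\Lambda)}. \tag{7}$$

The angle from $\nu$ to $\gamma'$ lies in $[\pi/6,5\pi/6]$. The spacing of the strands and the two shapes of turn do not depend on $\Lambda$. Hence $(s,D)\mapsto\gamma(s)+D\nu(s)$ gives coordinates on a tube $|D|\le3r_0$. Both $r_0$ and the bounds on the first two derivatives of $s$ and $D$ are independent of $\Lambda$.

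The gradient $\nabla s=(\mu_1,\mu_2)$ is a positive multiple of $\mathbf u(\frac\pi4+\frac13\varphi)$, so $\mu_1,\mu_2\in[1/C,C]$. Extend $s,\mu_1,\mu_2$ continuously to the plane, keeping these bounds on $\mu_1,\mu_2$. Extend $D$ by the constants $\pm3r_0$ on the two sides of the tube.

*The law.* Let $h=\delta^{3/5}$ and $\kappa=K/h$, where $K$ is a large constant. Agent $i$ picks a neighbor $j$, with agents 1 and 2 picking each other, and solves

$$(1-\sigma_i)\hat x_1+\sigma_i\hat x_2=x_i,\qquad(1-\sigma_j)\hat x_1+\sigma_j\hat x_2=x_i+p_{ij}.$$

For each coordinate $l$, it evaluates $s$ and $D$ at $(\hat x_1^l,\hat x_2^l)/h$, obtaining $\hat s_i,\hat D_i\in\mathbb R^m$. Agents $i=1,2$ obtain $\hat\mu_i$ from $\mu_i$ in the same way. With coordinatewise division, the inputs are

$$\psi_i=-\phi_i(\lambda h\hat s_i,t)+\kappa\sum_{j\in\mathcal N_i}a_{ij}p_{ij},$$

$$u_1=\omega\frac{\psi_1-K\hat D_1}{\hat\mu_1},\qquad u_2=\omega\frac{\psi_2+K\hat D_2}{\hat\mu_2},\qquad u_j=\frac\omega\delta\psi_j\quad(j\ge3). \tag{8}$$

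**Remark 2.** Accuracy $\epsilon$ calls for forces that balance to within $\epsilon$. It also calls for constraints evaluated at points that agree to within $\epsilon^2$, because nearly parallel constraints amplify displacements (compare Robinson's example in [20]). A coupling gain $\kappa$ gives a force error $\kappa\delta$ and a displacement $1/\kappa$, which explains the cube root. A hub supplies a common evaluation point. Controller 3 instead uses the size of the formation as a vernier scale for that point, following Shannon's idea of modulation along a folded curve [18]. Only Controller 3 uses absolute positions.

### B. Convergence Analysis

Lemma 2 treats a perturbed centralized flow. Lemma 3 reduces each controller to such a flow.

**Lemma 2.** *Consider an admissible problem, and let $0<\delta\le1$ and $\bar\omega\ge1/\delta$. Suppose that an absolutely continuous curve $c$ satisfies, for almost all large $t$,*

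$$\Big|\frac{\dot c}{\bar\omega}+\sum_i\phi_i(z_i(t),t)\Big|\le\varepsilon_1,\qquad|z_i(t)-c(t)|\le\varepsilon_2 .$$

*If $\varepsilon_1,\varepsilon_2\le1/C$, then $\limsup|c-y^*|\le C(\varepsilon_1+\sqrt{\varepsilon_2+\delta})$.*

*Proof:* See Appendix B.

**Lemma 3.** *For small $\delta$, Controllers 1, 2 and 3 have accuracies $O(\delta^{1/3})$, $O(\delta^{1/2})$ and $O(\delta^{2/5})$, respectively.*

*Proof:* See Appendix C.

**Remark 3.** Without constraints, $\phi_i$ is $B$-Lipschitz. Lemma 2 with $z_i=c$ then gives accuracy $O(\delta^{1/2})$ for (5) with $\kappa=\delta^{-1/2}$ on every graph. If agents may transmit their positions, (5) gives arbitrarily small error. The cube root therefore needs both private constraints and the absence of communication.

### C. Fundamental Limits

Fix a controller with accuracy $0<\epsilon\le\epsilon_0:=1/(400n^2)$, and put

$$\rho=\frac{\delta}{16n\epsilon},\qquad\Delta=48n\epsilon^2,\qquad\tau=\frac1{50n}.$$

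Lemmas 4 and 5 produce a full ball of radius $\rho$ consisting of equilibrium configurations. Lemma 6 shows that, on this ball, the agents must agree on the location of a constraint to within $O(\Delta)$. Lemmas 7 and 8 compare the two scales.

Say that agent $i$ *accepts* a static local problem $P$ at $x$ if $0\in F_i(x_i,w_i,(x_j-x_i)_{j\in\mathcal N_i},P)$ for some $w_i$. This depends only on its view. Since an equilibrium is a solution, Definition 2 gives:

**(A)** If every agent accepts its part of an admissible static problem at $x$, then $|x_i-y^*|\le\epsilon$ for all $i$, and the corresponding internal states satisfy $|w_i|<W$.

The problems $P(r_i,0,1)$ are unconstrained and have team optimum $\bar r$. Define

$$G_i(x,r_i,w_i)=F_i\big(x_i,w_i,(x_j-x_i)_{j\in\mathcal N_i},P(r_i,0,1)\big),\qquad U_i=\{|r_i|<1,\ |w_i|<W\}.$$

Let $G=\prod_iG_i$ and $U=\prod_iU_i$. By (A) and upper semicontinuity, the set

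$$Z=\{(x,r):\|r\|\le1,\ 0\in G(x,r,w)\text{ for some }w\}$$

is compact. Call a configuration $x$

- *odd* if $G(x,\cdot)$ has no zero on $\partial U$ and $\deg(G(x,\cdot),U)$ is odd;
- *central* if it is odd and $(x,r)\in Z$ for some $\|r\|\le1/4$;
- *good* if $\|x-x'\|\le\rho$ for some central $x'$.

**Lemma 4.**

*(a) If $(x,r),(x',r')\in Z$ and $\|x_{[i]}-x'_{[i]}\|\le\delta$, then $|r_i-r_i'|\le2n\epsilon$.*

*(b) There are smooth functions $\Psi_i(x_{[i]})$, equal to $\mathbf e_1$ outside compact sets, with $|\Psi_i-r_i|\le2n\epsilon$ on $Z$.*

*(c) Every good $x$ is odd, and $(x,r)\in Z$ then implies $\|r\|\le1/2$.*

*Proof:* See Appendix D.

**Lemma 5.** *Let $v\in\mathcal V$, and let $\vartheta:\mathbb R^{mn}\to\mathbb R^m$ be smooth with $|\vartheta(x)-x_v|\le\tau$. Put $\Theta=(\vartheta,(\Psi_j)_{j\ne v})$. If $\zeta$ is a regular value of $\Theta$ with $\|\zeta\|\le\tau$, then $\Theta^{-1}(\zeta)$ contains an odd number of odd configurations, and all of them are central. In particular, central configurations exist, and $\rho\le\epsilon$.*

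*Proof:* See Appendix E.

For each coordinate $l$, fix $l'\neq l$ and put $N_\pm=\mathbf e_l\pm6n\epsilon\,\mathbf e_{l'}$. A *$\pm$mark* of agent $i$ at $x$, in direction $l$, is a point $y$ with $|y-x_i|\le\epsilon$ such that agent $i$ accepts both

$$P(q,0,1)\quad\text{and}\quad P(r,N_\pm,N_\pm^Ty)$$

for some $q,r$ with $|q|\le1$ and $|r-q-N_\pm|\le2n\epsilon$. Marks depend only on the agent's view. Let $H_l(x)$ be the set of $l$th coordinates of all agents' $+$marks at $x$ in direction $l$.

**Lemma 6.** *Suppose that $\mathcal G$ has no hub and $x$ is good.*

*(a) Every agent has marks of both signs at $x$, with $|q|\le1/2$.*

*(b) $\operatorname{diam}H_l(x)\le\Delta$.*

*(c) If $x'$ is good and differs from $x$ in one agent's position, then $H_l(x)\cap H_l(x')\neq\emptyset$.*

*(d) If $x$ is central and $\|x'-x\|\le\rho$, then $\operatorname{diam}\big(H_l(x)\cup H_l(x')\big)\le(n+1)\Delta$.*

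*Proof:* See Appendix F.

**Lemma 7.** *If $\mathcal G$ has a cut vertex and no hub, then $\delta/(100n^2\epsilon)\le8\Delta$.*

*Proof:* See Appendix G.

**Lemma 8.** *If $\mathcal G$ has no hub and has minimum degree $d$, then $\rho^{d+1}\le C\epsilon^{d+2}$.*

*Proof:* See Appendix H.

**Theorem 1.** *Under Assumptions 1–4, the following hold for all sufficiently small $\delta>0$.*

1. *If $\mathcal G$ has a hub, then $E(\delta)\asymp E_{\rm ti}(\delta)\asymp\delta^{1/2}$.*
2. *If $\mathcal G$ has no hub, then $E_{\rm ti}(\delta)\asymp\delta^{1/3}$.*
3. *If $\mathcal G$ has a cut vertex and no hub, then $E(\delta)\asymp\delta^{1/3}$.*
4. *If $\mathcal G$ has neither, then $C^{-1}\delta^{(d+1)/(2d+3)}\le E(\delta)\le C\delta^{2/5}$.*

*Proof:* The upper bounds follow from Lemma 3, since Controllers 1 and 2 are translation invariant. For the lower bounds it suffices to consider a controller with accuracy $0<\epsilon\le\epsilon_0$.

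The inequality $\rho\le\epsilon$ of Lemma 5 gives $\epsilon^2\ge\delta/(16n)$, which proves part 1.

For part 2, take a central $x$ and a $+$mark $y$ in direction 1 from Lemma 6(a). Let $x'$ be obtained by shifting every agent by $\rho\mathbf e_1$. By translation invariance and $\rho\le1/2$, the point $y+\rho\mathbf e_1$ is a $+$mark at $x'$. Lemma 6(d) gives $\rho\le(n+1)\Delta$. A connected graph without a hub has $n\ge4$, so $\epsilon\ge\delta^{1/3}/(10n)$.

Lemma 7 gives $\epsilon\ge\delta^{1/3}/(34n)$, which proves part 3. Lemma 8 gives $\delta^{d+1}\le C\epsilon^{2d+3}$, which proves part 4. ∎

The next theorem shows that the form of the constraints in (1) is essential.

**Theorem 2.** *Replace the constraints in (1) by the single constraint $\sum_ig_i(y)\le0$. Consider only the static problems $P(r_i,\mathbf e_1,b_i)$ with $|r_i|\le1$ and $-1\le b_i\le3$. No communication-free controller has accuracy $1/(800n^2)$ on this class, even if $\delta=0$ and $\mathcal G$ is complete.*

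*Proof:* Suppose that one does, and put $\epsilon=\epsilon_0$, so that its accuracy is $\epsilon/2$. Define $G$ and $Z$ with $P(r_i,\mathbf e_1,3)$ in place of $P(r_i,0,1)$. The team optimum is still $\bar r$.

For equal views, the proof of Lemma 4(a) uses no sensor error and gives $|r_i-r_i'|\le n\epsilon$. By compactness of $Z$, the conclusion of Lemma 4(a) then holds with some positive number in place of $\delta$. This is all that Lemma 4(b) and the count in Lemma 5 require. Taking $\vartheta=x_v$, we obtain an odd $x$ with $|x_v|\le\tau$ and $(x,q)\in Z$ for some $\|q\|\le1/4$.

By the product formula, each $G_i(x,\cdot)$ has nonzero degree on $U_i$. Lower $b_i$ from $3$ to $-1$ while the other agents keep $P(q_j,\mathbf e_1,3)$. Since $\bar b\ge1$ throughout, the optimum remains the mean of the centers. By (A), every zero in $\overline U_i$ has $|r_i-q_i|\le n\epsilon$ and $|w_i|<W$, so the degree is preserved.

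Thus each agent accepts some $P(r_i,\mathbf e_1,-1)$ at $x$. Give all agents these problems at once. The optimum then has first coordinate at most $-1$, while $|x_v|\le\tau$. This contradicts (A). ∎

## IV. ILLUSTRATIVE EXAMPLES

Take two agents with $f_i=\frac12|z|^2$ and $g_i\equiv-1$, so that $y^*=0$. The law of [1] becomes $u_i=\beta\,\mathrm{sgn}(p_{ij})-x_i$. If $\eta_{12}=\eta_{21}=\delta\mathbf e_1$, then $x_1=x_2=\beta\mathbf e_1$ is an equilibrium. Its error is $\beta$ for every $\delta>0$.

The twelve-agent problem simulated in [1] is admissible with $B=36$. Its graph consists of four internally disjoint paths between nodes 3 and 10, so it has no hub and no cut vertex, and $d=2$. On this graph $E_{\rm ti}\asymp\delta^{1/3}$, while the order of $E$ lies between $\delta^{3/7}$ and $\delta^{2/5}$. Deleting any edge creates a cut vertex and raises $E$ to order $\delta^{1/3}$. Joining one node to all others lowers it to order $\delta^{1/2}$.

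## V. CONCLUSIONS

We have quantified the loss of accuracy incurred when sensing replaces communication in distributed time-varying optimization. With private constraints, the optimal order over connected graphs is $\delta^{1/3}$, and the graphs on which it can be improved are characterized exactly. A constraint shared through a sum cannot be handled by any controller in the class. The exact exponent in part 4 of Theorem 1 remains open, as does the sharp dependence of the constants on the size of the network.

## APPENDIX A: PROOF OF LEMMA 1

Choose smooth fields $F^k$ whose graphs lie within $1/k$ of the graph of $F$ [14]. We use the following standard fact [16, §§7–8]. Since no solution escapes in finite time, solutions of $F$, or of $F^k$ with $k\to\infty$, that start in a compact set have a subsequence converging uniformly on bounded intervals to a solution of $F$.

For each compact set $Q$ there is therefore a time $T_Q$ such that every solution from $Q$ visits $\{|z|<R\}$ during $[1,T_Q]$. Otherwise a limit solution would avoid that ball for all $t\ge1$. Applying this repeatedly to $Q=\{|z|\le R\}$ shows that solutions from this ball stay forever in some ball $\{|z|\le R_1\}$.

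Let $Q$ be the sphere of radius $R_1+1$, and let $\Phi^k_t$ be the flow of $F^k$. Consider the homotopy $(\Phi^k_t(z)-z)/t$ for $0\le t\le T_Q$, equal to $F^k$ at $t=0$. For large $k$ it has no zero on $Q$. Otherwise a limit would give a periodic solution through $Q$ or, if the times tend to zero, a zero of $F$ on $Q$ by convexity. Both contradict the hypothesis.

At $t=T_Q$ the field points strictly inward for large $k$, so its degree is $(-1)^N$. All zeros of $F$ lie in $\{|z|<R\}$, and the claim follows. ∎

## APPENDIX B: PROOF OF LEMMA 2

*Multipliers.* Fix a time, let $f=\sum_if_i$, and let $y_0$ be the center in Assumption 4. Then $|\nabla f(y_0)|\le2nB^2$, and strong convexity gives $|y^*-y_0|\le2B^3$. Since the sets have a common interior point, there are outward normals $v_i$ to $X_i$ at $y^*$ with $\sum_iv_i=-\nabla f(y^*)$. The ball gives $|v_i|/B\le v_i^T(y^*-y_0)$. Summing and using monotonicity of $\nabla f$,

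$$\sum_i|v_i|\le B\,|\nabla f(y_0)|\,|y^*-y_0|\le M.$$

*Boundedness.* Let $R=2B(M+1)$, so that $L=4BR$. For $|z|\ge R$ we have $z^T\nabla f_i\ge|z|^2/(2B)$ and $|\nabla f_i|\le2B|z|$. Hence $z^T\phi_i\ge(R/(2B)-M)|z|=|z|$.

For small $\varepsilon_1,\varepsilon_2$, the norm $|c|$ therefore decreases at a uniform rate while $|c|\ge R+1$. After some time $t_0$ we have $|z_i|\le2R$, and the first denominator in (4) equals 1.

*Tracking.* Fix $t_1>t_0$, and take $y=y^*(t_1)$ and the normals $v_i$ at time $t_1$. Monotonicity of the projection gives

$$(z-\Pi_i(z,t))^T(z-y)\ge\operatorname{dist}_i(z,t)\,[\operatorname{dist}_i(z,t)-\operatorname{dist}_i(y,t)].$$

For $t_0\le t\le t_1$, the inner product of the second term of (4) with $z_i-y$ is thus at least

$$M[\operatorname{dist}_i(z_i,t)-\delta-\operatorname{dist}_i(y,t)]\ge v_i^T(z_i-y)-C(\delta+t_1-t).$$

Here we used Assumption 3 and $v_i^T(z-y)\le M\operatorname{dist}_i(z,t_1)$. By Assumption 2, the first term contributes at least

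$$\nabla f_i(y,t_1)^T(z_i-y)+|z_i-y|^2/B-C(t_1-t).$$

All these vectors are bounded, so replacing $z_i-y$ by $c-y$ costs $O(\varepsilon_2)$. The linear terms then cancel in the sum over $i$. By Young's inequality, $V=|c-y|^2$ satisfies

$$\dot V\le-\frac{n\bar\omega}{B}V+C\bar\omega\,(\varepsilon_1^2+\varepsilon_2+\delta+t_1-t).$$

Integrating over $[t_0,t_1]$ and letting $t_1\to\infty$ gives $\limsup|c-y^*|^2\le C(\varepsilon_1^2+\varepsilon_2+\delta+1/\bar\omega)$. ∎

## APPENDIX C: PROOF OF LEMMA 3

The three laws are continuous in the variables of Definition 1 and grow at most linearly in $x$, so solutions exist for all time.

*Controller 1.* The disagreement obeys a stable linear system with decay rate of order $\omega\kappa$ and input $O(\omega)$. Hence eventually $|x_i-\bar x|\le C/\kappa$. Apply Lemma 2 with $c=\bar x$, $\bar\omega=\omega/n$, $\varepsilon_1=O(\kappa\delta)$ and $\varepsilon_2=O(1/\kappa)$.

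*Controller 2.* Let $\tilde x_j=x_j-x_1$. Then $|u_1|\le C\omega(1+\kappa|\tilde x|)$ and

$$\frac\delta\omega\dot{\tilde x}=-\kappa\tilde x+O(1+\delta\kappa|\tilde x|).$$

Thus eventually $|\tilde x|\le C/\kappa$ and $|u_1|\le C\omega$. In the derivative of $c=x_1+\delta\sum_j\tilde x_j$, the coupling terms cancel up to the sensor errors. Lemma 2 applies with $\bar\omega=\omega$, $\varepsilon_1=O(\kappa\delta)$ and $\varepsilon_2=O(\delta)$, and $|x_i-c|\le C/\kappa$.

*Controller 3.* Until $K$ is fixed below, constants do not depend on it. We take $\delta$ small in terms of $K$, so that $\delta K\le\kappa\delta\le1$.

Let $\tilde x_j=x_j-(1-\sigma_j)x_1-\sigma_jx_2$. Coordinatewise, $Sx=S\tilde x$, so $\psi=-\phi-\kappa S\tilde x+O(\kappa\delta)$. Also $|u_1|,|u_2|\le C\omega(K+\kappa|\tilde x|)$. For $j\ge3$ this gives

$$\frac\delta\omega\dot{\tilde x}_j=-\kappa(S\tilde x)_j+O(1+\delta\kappa|\tilde x|).$$

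Since $\tilde x_1=\tilde x_2=0$, positive definiteness yields eventually $|\tilde x|\le Ch/K$ and $|\psi_i|\le C$.

Fix a coordinate $l$ and let $\xi=(x_1^l,x_2^l)/h$. Every agent's estimate of $\xi$ is now within $C/K$ of it. The estimates of agents 1 and 2 are within $\delta/h$.

If $D(\xi)\ge r_0$ and $K$ is large, then (8) makes $\xi_1-\xi_2$ decrease at a uniform rate. This difference is bounded below on that side of the curve. The case $D\le-r_0$ is symmetric, so $\xi$ reaches the tube $|D|\le r_0$. In the larger tube $|D|\le2r_0$,

$$\frac h\omega\dot\xi=-KD\,(1/\mu_1,-1/\mu_2)+O(1).$$

The vector $(1/\mu_1,-1/\mu_2)$ is orthogonal to $\nabla s$, so it equals $k\nu$ for some $k\ge1/C$. Since $\nabla D^T\nu=1$, we get $h\dot D/\omega=-kKD+O(1)$. Fix $K$ so large that $|D|\le r_0$ is invariant and the segments from $\xi$ to all its estimates stay in $|D|\le3r_0$.

Let $s\in\mathbb R^m$ collect the values $s(\xi)$ over all coordinates. By (8),

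$$h\dot s=\mu_1u_1+\mu_2u_2=\omega[\psi_1+\psi_2+O(\delta/h)].$$

Put $c=\lambda(hs+\delta\sum_j\tilde x_j)$. Since $\mathbf 1^TS=0$,

$$\dot c=\lambda\omega\Big[-\sum_i\phi_i(\lambda h\hat s_i,t)+O(\delta/h)\Big],\qquad|\lambda h\hat s_i-c|\le C\lambda h.$$

Lemma 2 applies with $\bar\omega=\lambda\omega$, $\varepsilon_1=O(\delta^{2/5})$ and $\varepsilon_2=O(\delta^{4/5})$. Finally, (7) gives $|x_i-c|\le Ch\Lambda=C\delta^{2/5}$. ∎

## APPENDIX D: PROOF OF LEMMA 4

(a) Give agent $i$ its position, internal state and problem from the second equilibrium. Give all other agents theirs from the first. For $j\in\mathcal N_i$, set $\eta_{ij}=x_j'-x_j$ and $\eta_{ji}=x_i-x_i'$, and set all other errors to zero.

Every agent now measures what it measured in its own equilibrium, so this state is an equilibrium too. Any $x_j$ with $j\ne i$ is therefore within $\epsilon$ of both $\bar r$ and $\bar r+(r_i'-r_i)/n$.

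(b) Cover the compact set of views occurring in $Z$ by finitely many open $\delta$-balls, centered at the views of points $(x^{(k)},r^{(k)})\in Z$. Add the complement of this compact set to the cover. Use a smooth partition of unity to combine the values $r_i^{(k)}$ on the balls with the value $\mathbf e_1$ on the complement. The bound follows from (a).

(c) Join a central configuration to $x$ by a segment of length at most $\rho$. Divide it into $J=\lfloor1/(8n\epsilon)\rfloor$ pieces of length at most $\delta$.

Suppose that the start of the $k$th piece is odd and has a zero with $\|r\|\le\frac14+2n\epsilon(k-1)$. By (a), all zeros in $\overline U$ over that piece have $\|r\|\le\frac14+2n\epsilon k\le\frac12$. By (A), they also have $|w_i|<W$. The degree is therefore constant along the piece, and induction completes the proof. ∎

## APPENDIX E: PROOF OF LEMMA 5

The linear map $Tr=(\bar r,(r_j)_{j\ne v})$ is invertible, and $\|r\|\le2n\|Tr\|$. Thus

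$$\|Tr\|\le4\tau\quad\Longrightarrow\quad\|r\|<1/4. \tag{9}$$

On $Z$ we have $\|\Theta(x)-Tr\|\le2\tau$. The set $\Theta^{-1}(\zeta)$ is compact, because $|\Psi_j|<1$ confines $x_j$ and the bound on $\vartheta$ confines $x_v$. By regularity it is finite.

On the product of a large $x$-ball with $U$, consider the homotopy

$$(x,r,w)\mapsto\big(G(x,r,w),\ (1-t)Tr+t(\Theta(x)-\zeta)\big),\qquad0\le t\le1.$$

Every zero has $(x,r)\in Z$ and $\|Tr\|\le3\tau$. By (9) and (A), it is interior.

At $t=0$, all zeros have $r=0$, so we may deform $G(x,r,w)$ to $G(x,0,w)$. The latter is the error-free closed loop of an admissible problem. Lemma 1 and the product formula give degree $\pm1$.

At $t=1$, the degree is a sum over small neighborhoods of the points $x\in\Theta^{-1}(\zeta)$. At such a point, $G(x,\cdot)$ has no zero on $\partial U$, and the same holds nearby by upper semicontinuity. We may therefore freeze the first argument of $G$ at $x$. The contribution of $x$ is then $\pm\deg(G(x,\cdot),U)$.

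These contributions sum to $\pm1$, so an odd number of them are odd. The corresponding points are central by (9).

Sard's theorem with $\vartheta=x_v$ now gives a central configuration. Move two of its agents apart by $\rho$ each. The result is odd by Lemma 4(c), so (A) gives $2\rho\le2\epsilon$. ∎

## APPENDIX F: PROOF OF LEMMA 6

All team problems below are admissible. Their centers have norm at most 4, and their constraints hold on the unit ball around $-10\mathbf e_l$.

(a) Take $(x,q)\in Z$, so that $\|q\|\le1/2$. Each factor $G_i(x,\cdot)$ has a zero, so none has a zero on its boundary. By the product formula, $\deg(G_i(x,\cdot),U_i)\neq0$.

Let $N$ be $N_+$ or $N_-$. For $|r|\le1$ put $y(r)=\bar q+(r-q_i)/n$. Deform the problem of agent $i$ through

$$P\big(r,\ tN,\ 1-t+tN^Ty(r)\big),\quad\text{followed by}\quad P\big(r+tN,\ N,\ N^Ty(r)\big),$$

with $0\le t\le1$ in each stage. If the other agents hold $P(q_j,0,1)$, the team optimum is $y(r)$ throughout. In the first stage it is the unconstrained minimizer and is feasible. In the second it satisfies the optimality conditions with multiplier $t$.

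At any zero $(r,w_i)$ of the deformed map, (A) gives $|y(r)-x_i|\le\epsilon$ and $|w_i|<W$. Since also $|\bar q-x_i|\le\epsilon$, we have $|r-q_i|\le2n\epsilon$. No zero reaches $\partial U_i$, so a zero exists at the end. The corresponding $y(r)$ is a mark.

(b) Let $y$ be a $+$mark of agent $i$ with data $(q_i,r_i)$. Let $y'$ be a $-$mark of an agent $j\ne i$ with data $(q_j,r_j)$. Give every other agent an accepted problem $P(q_k,0,1)$ with $|q_k|\le1$.

By (A), every $x_k$ is within $\epsilon$ of $\bar q$. It is also within $\epsilon$ of the optimum $\hat y$ of the problem in which $i$ and $j$ hold their constraints. With multipliers $\chi_\pm\ge0$, the optimality condition reads

$$(1-\chi_+)N_++(1-\chi_-)N_-=n(\hat y-\bar q)-(r_i-q_i-N_+)-(r_j-q_j-N_-).$$

The right side has norm at most $\alpha:=6n\epsilon$. The distance from $N_\pm$ to the line spanned by $N_\mp$ is $2\alpha/\sqrt{1+\alpha^2}>\alpha$. Hence neither multiplier vanishes, and both constraints are active.

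Since $|\hat y-y|,|\hat y-y'|\le2\epsilon$, the $l$th coordinates of $y$ and $y'$ each differ from that of $\hat y$ by at most $2\alpha\epsilon$. They thus differ from each other by at most $\Delta/2$. As $n\ge4$, any two $+$marks can be compared with a $-$mark of a further agent, which proves (b).

(c) The agent that moved is not a hub, so the view of some other agent is unchanged. That agent's marks are the same at $x$ and $x'$.

(d) Move the agents from $x$ to $x'$ one at a time, and apply (b) and (c). ∎

## APPENDIX G: PROOF OF LEMMA 7

Put $\rho'=\delta/(100n^2\epsilon)$, so that $\rho'\le\rho\le\epsilon$. Let $v$ be a cut vertex. Split the other nodes into nonempty sets $\mathcal A_1,\mathcal A_2$ with no edge between them.

*The two sides.* For $k=1,2$, the map $(\Psi_j)_{j\in\mathcal A_k}$ depends only on $(x_v,x_{\mathcal A_k})$. Choose a regular value $\zeta_k$ of this map with $\|\zeta_k\|\le\tau$, and define

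$$\Gamma_k=\{(\xi,x_{\mathcal A_k}):|\xi|<\tau,\ (\Psi_j)_{j\in\mathcal A_k}=\zeta_k\},$$

where $\xi$ stands for $x_v$. Each $\Gamma_k$ is an $m$-manifold that projects properly to the ball $|\xi|<\tau$.

Call $\xi$ *regular* if it is a regular value of both projections. Such points are dense. For each of them, $(\xi,\zeta_1,\zeta_2)$ is a regular value of $\Theta$ with $\vartheta=x_v$.

*Locked pairs.* Consider $(\xi,x_{\mathcal A_1})\in\Gamma_1$ and $(\xi',x_{\mathcal A_2})\in\Gamma_2$ with $|\xi-\xi'|<\rho'$. Call the pair *locked* if $(\xi'',x_{\mathcal A_1},x_{\mathcal A_2})$ is odd for every $\xi''$ on the segment $[\xi,\xi']$.

All these configurations are then central. Indeed, for each $j\neq v$, Lemma 4(b) gives $|r_j|\le\tau+2n\epsilon$ at one end of the segment. By Lemma 4(a), $r_j$ changes along the segment by at most $2n\epsilon\lceil\rho'/\delta\rceil\le\tau+2n\epsilon$. Also $|\bar r|\le\tau+\epsilon$, so (9) applies.

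By Lemma 4(c), every pair within $\rho$ of a locked pair is locked. Being locked is therefore a locally constant property on the set of pairs with $|\xi-\xi'|<\rho'$.

*A parity count.* Fix components $\mathcal C_1$ of $\Gamma_1$ and $\mathcal C_2$ of $\Gamma_2$, and a point $z\in\mathcal C_1$ over $\xi$. The points of $\mathcal C_2$ locked to $z$ form an open and closed part of $\Gamma_2$ over the convex set $\{\xi':|\xi'|<\tau,\ |\xi'-\xi|<\rho'\}$. They project properly to this set. Hence the parity of their number over a regular $\xi'$ does not depend on $\xi'$.

For fixed regular $\xi'$, this parity is locally constant in $z$. It is therefore a constant $\pi_1(\mathcal C_1,\mathcal C_2)$. Define $\pi_2(\mathcal C_1,\mathcal C_2)$ by exchanging the two sides.

Fix a regular $\xi_0$ with $|\xi_0|\le\epsilon$. By Lemma 5, the number of locked pairs with both points over $\xi_0$ is odd. So it is odd in some product $\mathcal C_1\times\mathcal C_2$. Counting these pairs by their first members shows that $\pi_1=1$ for this product, and counting by their second members shows that $\pi_2=1$.

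Consequently, each point of either component is locked to a point of the other over *every* regular value at distance less than $\rho'$ from its own projection.

*The chain.* Let $J=\lceil24\epsilon/\rho'\rceil$. Choose regular $\xi_1,\dots,\xi_J$ with $|\xi_{k+1}-\xi_k|<\rho'$ and $\xi_{k+1}^1-\xi_k^1\ge\rho'/2$. This is possible because $|\xi_k|\le26\epsilon<\tau$ for $n\ge4$. Lift $\xi_0,\dots,\xi_J$ to points lying alternately in $\mathcal C_1$ and $\mathcal C_2$, with consecutive points locked.

Attach to each point a $+$mark $y_k$, in direction 1, of an agent on its side. The point determines that agent's view and extends to a central configuration, so the mark exists by Lemma 6(a). By (A), $|y_k-\xi_k|\le3\epsilon$.

Consecutive marks belong to two central configurations that differ only in $x_v$. Lemma 6(b) and (c) give $|y_{k+1}^1-y_k^1|\le2\Delta$. Therefore

$$J\rho'/2\le6\epsilon+2J\Delta\le J\rho'/4+2J\Delta,$$

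and $\rho'\le8\Delta$. ∎

## APPENDIX H: PROOF OF LEMMA 8

We may assume $(\sqrt m+1)\epsilon\le\tau$, since otherwise the claim follows from $\rho\le\epsilon$. Let $v$ have degree $d$, and put $\Delta'=\sqrt m(n+1)\Delta$.

For central $x$, define $Y(x)\in\mathbb R^m$ by taking its $l$th coordinate from a $+$mark of agent $v$ in direction $l$. Then $|Y(x)-x_v|\le\sqrt m\,\epsilon$. For central $x$ and $x'$,

$$\|x_{[v]}-x'_{[v]}\|\le\rho\quad\Longrightarrow\quad|Y(x)-Y(x')|\le\Delta'. \tag{10}$$

To see this, replace the view of $v$ in $x$ by its view in $x'$ and apply Lemma 6(d).

Cover the compact closure of the set of central configurations by finitely many open $\rho$-balls with central centers. Use a partition of unity to combine the values of $Y$ at these centers with the function $x_v$ on the complement of that closure. This gives a smooth $\vartheta$ with $|\vartheta-x_v|\le\tau$ everywhere and $|\vartheta-Y|\le\Delta'$ at central configurations.

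By Lemma 5 and Sard's theorem, every point of the ball $|\xi|\le\tau$ is within $2\Delta'$ of a value of $Y$. A maximal $6\Delta'$-separated subset of this ball thus yields at least $\epsilon^{-2m}/C$ central configurations. By (10), their views at $v$ are more than $\rho$ apart.

The balls of radius $\rho/2$ around these views are disjoint. They lie in the set $\{|x_v|\le2,\ |x_j-x_v|\le3\epsilon\text{ for }j\in\mathcal N_v\}$, whose volume is $O(\epsilon^{md})$. Hence $\epsilon^{-2m}\rho^{m(d+1)}\le C\epsilon^{md}$. ∎
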